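# A projector simplifies the reduction of structured tensor decompositions to rank-1 approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comon, Sørensen and Tsigaridas reduce the decomposition of a tensor with linearly structured factors to a linear system followed by rank-1 approximations. Their method needs the unfolding that separates structured from unstructured modes to have rank equal to the number of terms. Under that hypothesis, a projector gives the reduction and its necessary rank bound in a few lines, for any structure for which the system has a unique solution up to scale. The same bound is then proved sufficient when the structures themselves are generic. With several structured factors, a linear rescaling step may have to be added. Two examples show that sufficiency is false for arbitrary fixed structures, and that the original system can be underdetermined even for generic ones.

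**Key words:** tensor, canonical decomposition, structured factor, generic identifiability.

## 1 Motivation

Consider a tensor of order $d$ and rank $R$ whose first $m$ factor matrices lie in known linear spaces. Let $K$ be the product of the first $m$ dimensions of the tensor, and $\omega$ the product of the dimensions of those spaces. The main result of Comon, Sørensen and Tsigaridas [1, Proposition 12] computes the decomposition from a linear system, one rank-1 approximation of order $m$, and $R$ rank-1 approximations of order $d-m$. Its conditions are $\omega\le K^2/4$ and

$$\omega-1\le R(K-R).\tag{1}$$

Propositions 8, 9 and 11 of [1] are the cases $(d,m)=(3,1)$, $(3,2)$ and $(4,2)$. All the proofs use the full-rank hypothesis of [1, Lemma 4], which is kept here.

The result has two parts. The first is the reduction, with (1) as a necessary condition for the linear system to determine its unknowns. Proposition 2 below proves it for every structure. The proof needs no SVD, no unknown change of basis and no normalization lemma.

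The second part is the assertion that the method succeeds generically. In [1] it is supported by counting equations, and sufficiency proofs are deferred. **For an arbitrary fixed structure with generic coefficients, this assertion is false** (Section 6.3). It is proved here for generic structures, over the whole range (1) and without the condition $\omega\le K^2/4$.

- For $m=1$, one explicit example gives the proof, with exactly the operations announced in [1] (Proposition 3).
- For any $m$, the linear system gives all the rank-1 terms (Proposition 5). A linear rescaling then replaces the approximation of order $m$, because the array to be approximated is not always determined (Section 6.4).

Several ideas are borrowed. Treating products of coefficients as unknowns and finishing with rank-1 approximations both come from [1]. Projecting a linearly parametrized matrix off the signal subspace is the classical subspace method of blind identification [2]. Sufficient conditions are known for particular structures, such as banded [3] and block-Hankel [4] factors. Lemma 4 uses the standard degeneration of a subspace to its initial terms [5, Chapter 15]. Adding generic subspaces one at a time and exploiting their symmetry is in the spirit of [6], which builds on work of Ådlandsvik and Nenashev. No result of these works is assumed below. I know of no earlier proof that (1) suffices for generic structures.

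## 2 Notation

Arrays are real, as in [1]. The Kronecker product is written $\otimes$, its column-wise version $\odot$, and the pseudo-inverse $\mathbf Y^+$. A nonzero vector $\mathbf u_1\otimes\dots\otimes\mathbf u_n$ is identified with a rank-1 array of order $n$. Its best rank-1 approximation is exact and gives each $\mathbf u_i$ up to scale. So does any nonzero fibre of the array along mode $i$.

A set of parameters is *Zariski open* if its complement is defined by polynomial equations. A property is *generic* if it holds on a nonempty Zariski open set, and it then holds almost everywhere. Three elementary facts will be used.

- A finite intersection of nonempty Zariski open sets is nonempty and Zariski open.
- A matrix of rational functions attains its maximal rank on such a set.
- A polynomial curve that meets such a set lies in it for all but finitely many values of its variable.

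## 3 Structured decomposition and its linear system

Let $\boldsymbol T$ have factor matrices $\mathbf A^{(\mu)}$ of size $K_\mu\times R$, with columns $\mathbf a_\mu(r)$, for $1\le\mu\le d$.

**Definition 1.** *A structure on mode $\mu$ is a list of known $K_\mu\times\omega_\mu$ matrices $\mathbf L_{\mu1},\dots,\mathbf L_{\mu R}$. The factor $\mathbf A^{(\mu)}$ has this structure if there is a vector $\boldsymbol\alpha_\mu$ such that $\mathbf a_\mu(r)=\mathbf L_{\mu r}\boldsymbol\alpha_\mu$ for every $r$.*

This is the definition of [1], read column by column: $\mathbf L_{\mu r}$ collects the $r$th columns of the $\omega_\mu$ basis matrices.

Let modes $1,\dots,m$ be structured, with $0<m<d$, so that $K=K_1\cdots K_m$ and $\omega=\omega_1\cdots\omega_m$. The unfolding of $\boldsymbol T$ along these modes is

$$\mathbf T=\mathbf Z\mathbf H^{\mathsf T},\qquad \mathbf Z=\mathbf A^{(1)}\odot\dots\odot\mathbf A^{(m)},\qquad \mathbf H=\mathbf A^{(m+1)}\odot\dots\odot\mathbf A^{(d)}.$$

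The full-rank hypothesis is

$$\mathbf Z\text{ and }\mathbf H\text{ have rank }R.\tag{F}$$

Put

$$\mathbf L_r=\mathbf L_{1r}\otimes\dots\otimes\mathbf L_{mr},\qquad \boldsymbol\alpha=\boldsymbol\alpha_1\otimes\dots\otimes\boldsymbol\alpha_m,\qquad \mathbf Y(\mathbf x)=[\mathbf L_1\mathbf x\ \cdots\ \mathbf L_R\mathbf x].$$

Then $\mathbf Z=\mathbf Y(\boldsymbol\alpha)$, with columns $\mathbf z_r=\mathbf L_r\boldsymbol\alpha$.

Let $\mathbf P$ be the orthogonal projector whose kernel is the range of $\mathbf Z$. Under (F) this is also the range of $\mathbf T$, so $\mathbf P$ is known from the data and has rank $K-R$. The system to solve is

$$\mathbf P\,\mathbf Y(\mathbf x)=\mathbf 0,\qquad \mathbf x\in\mathbb R^\omega.\tag{2}$$

Its solution space, denoted $\mathcal N$, contains $\boldsymbol\alpha$.

For comparison, [1] solves $\mathbf U\mathbf N=\mathbf Y(\mathbf x)$ for both $\mathbf N$ and $\mathbf x$, where the columns of $\mathbf U$ are an orthonormal basis of the range of $\mathbf T$. That system is equivalent to (2) together with $\mathbf N=\mathbf U^{\mathsf T}\mathbf Y(\mathbf x)$. Whenever it has a unique solution after one entry is normalized, $\mathcal N$ is therefore a line.

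## 4 Non-iterative solutions

The first statement is the reduction of [1], for arbitrary structures and orders.

**Proposition 2.** *Assume (F), and assume that $\mathcal N$ is a line. Then (1) holds, and the structured decomposition is obtained from (2) by one rank-1 approximation of order $m$ and $R$ rank-1 approximations of order $d-m$.*

*Proof.* System (2) has rank $\omega-1$ and consists of $R$ blocks $\mathbf P\mathbf L_r$ of rank at most $K-R$. This gives (1).

A nonzero solution is $\mathbf x=c\,\boldsymbol\alpha_1\otimes\dots\otimes\boldsymbol\alpha_m$. Factoring it gives each structured factor up to a scalar. The $R$ rows of $\mathbf Y(\mathbf x)^+\mathbf T=c^{-1}\mathbf H^{\mathsf T}$ are rank-1 arrays of order $d-m$, and factoring them gives the other factors. □

From now on, *generic parameters* means generic $\theta=(\mathbf L_{\mu r},\boldsymbol\alpha_\mu)_{\mu\le m,\,r\le R}$, so that both the structures and their coefficients vary. The objects $\mathbf Z$, $\mathbf P$ and $\mathcal N$ depend only on $\theta$. Where $\mathbf Z$ has rank $R$, the projector $\mathbf P=\mathbf I-\mathbf Z(\mathbf Z^{\mathsf T}\mathbf Z)^{-1}\mathbf Z^{\mathsf T}$ is rational in $\theta$. Note also that (1) implies $R\le K$.

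**Proposition 3.** *Let $m=1$ and assume (1). For generic parameters, and any other factors such that $\boldsymbol T$ has rank $R$, both hypotheses of Proposition 2 hold.*

*Proof.* Take

$$\mathbf Y(\mathbf x)=\begin{bmatrix}x_1\mathbf I_R\\ \mathbf W\end{bmatrix},\qquad \boldsymbol\alpha=(1,0,\dots,0)^{\mathsf T},$$

where the $(K-R)\times R$ block $\mathbf W$ holds $x_2,\dots,x_\omega$ in distinct positions and zeros elsewhere. Inequality (1) says that there is room for them. Here $\mathbf Z$ has rank $R$, and (2) reads $\mathbf W=\mathbf 0$, which has rank $\omega-1$. Both ranks are the largest possible, so they hold generically.

If a column of $\mathbf H$ satisfied $\mathbf h_s=\sum_{r\ne s}c_r\mathbf h_r$, then $\mathbf T=\sum_{r\ne s}(\mathbf z_r+c_r\mathbf z_s)\mathbf h_r^{\mathsf T}$ would express $\boldsymbol T$ with $R-1$ rank-1 terms. Hence $\mathbf H$ has rank $R$. □

## 5 Solutions with several generic structures

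For $m\ge2$ the space $\mathcal N$ need not be a line. However, it is enough that each $\mathbf L_r\mathcal N$ be one. To prove this, impose the equations one column at a time:

$$\mathcal N_0=\mathbb R^\omega,\qquad \mathcal N_r=\mathcal N_{r-1}\cap\ker\mathbf P\mathbf L_r,\qquad \mathcal N_R=\mathcal N.$$

Assume $R\le K$. For a given $r$, replace the first vector of the canonical basis of each $\mathbb R^{K_\mu}$, $\mu\le m$, by $\mathbf a_\mu(r)$. List the Kronecker products of these vectors in lexicographic order as $\mathbf b_0=\mathbf z_r,\ \mathbf b_1,\dots,\mathbf b_{K-1}$. Let $\Omega$ be the set of parameters satisfying the following conditions.

**(G1)** Every $\mathbf a_\mu(r)$ has a nonzero first entry, so the $\mathbf b_k$ form a basis. Moreover, for each $r$, the columns of $\mathbf Z$ together with any $K-R$ of $\mathbf b_1,\dots,\mathbf b_{K-1}$ form a basis.

**(G2)** Every matrix obtained by stacking some of the $\mathbf L_s$ and $\mathbf P\mathbf L_s$ has its maximal rank, among parameters for which $\mathbf Z$ has rank $R$.

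The determinants in (G1) are nonzero polynomials. Indeed, the factor columns take arbitrary values as $\theta$ varies, so the $R-1$ columns $\mathbf z_s$ with $s\ne r$ can be made equal to the $R-1$ unused vectors among $\mathbf b_1,\dots,\mathbf b_{K-1}$. Thus $\Omega$ is nonempty and Zariski open. By (G2), the numbers

$$\dim\mathcal N_r\qquad\text{and}\qquad \dim\mathbf L_s\mathcal N_r=\dim\mathcal N_r-\dim(\mathcal N_r\cap\ker\mathbf L_s)$$

are constant on $\Omega$.

**Lemma 4.** *Let $\theta\in\Omega$, and let $\mathcal E=\mathbf L_r\mathcal N_{r-1}$ have dimension $n+1$. Then*

$$\dim\mathcal N_{r-1}-\dim\mathcal N_r=\dim\mathbf P\mathcal E\ \ge\ \min(n,K-R).$$

*Proof.* The equality is the rank–nullity theorem for $\mathbf P\mathbf L_r$ restricted to $\mathcal N_{r-1}$.

Number the basis vectors chosen in mode $\mu$ from $i=0$, and let $\mathbf D_\mu(t)$ multiply the $i$th one by $t^{\,iK_{\mu+1}\cdots K_m}$. Then $\mathbf D_\mu(t)$ fixes $\mathbf a_\mu(r)$, and $\mathbf D(t)=\mathbf D_1(t)\otimes\dots\otimes\mathbf D_m(t)$ satisfies $\mathbf D(t)\mathbf b_k=t^k\mathbf b_k$.

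For this $r$ only, replace each $\mathbf L_{\mu r}$ by $\mathbf D_\mu(t)\mathbf L_{\mu r}$. This leaves $\mathbf Z$, $\mathbf P$ and $\mathcal N_{r-1}$ unchanged, and turns $\mathcal E$ into $\mathbf D(t)\mathcal E$. The new parameters equal $\theta$ at $t=1$, so they lie in $\Omega$ for all but finitely many $t$. For those $t$, constancy of the dimensions gives $\dim\mathbf P\mathcal E=\dim\mathbf P\mathbf D(t)\mathcal E$.

By Gaussian elimination, $\mathcal E$ contains vectors

$$\mathbf y_j=\mathbf b_{k_j}+(\text{a combination of the }\mathbf b_k\text{ with }k>k_j),\qquad 0<k_1<\dots<k_n.$$

As $t\to0$, the vector $t^{-k_j}\mathbf P\mathbf D(t)\mathbf y_j$ tends to $\mathbf P\mathbf b_{k_j}$. By (G1), any $\min(n,K-R)$ of these limits are independent. Independence persists for small $t\neq0$, which proves the inequality. □

**Proposition 5.** *Assume (1). Let the parameters be generic, and let the other factors be arbitrary with $\mathbf H$ of rank $R$. Then for almost every solution $\mathbf x$ of (2), the $R$ rank-1 terms of $\boldsymbol T$ are the products of the columns of $\mathbf Y(\mathbf x)$ with the corresponding rows of $\mathbf Y(\mathbf x)^+\mathbf T$. Factors with the prescribed structures follow from one further linear system per structured mode. The other factors follow from $R$ rank-1 approximations of order $d-m$.*

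*Proof.* Let $\theta\in\Omega$, so that (F) holds. The number $\delta=\dim\mathbf L_r\mathcal N$ does not depend on $r$. Indeed, it is the maximal rank of the stack $(\mathbf P\mathbf L_1;\dots;\mathbf P\mathbf L_R;\mathbf L_r)$ minus that of $(\mathbf P\mathbf L_1;\dots;\mathbf P\mathbf L_R)$. Relabelling the columns is a bijection of the parameter space that preserves $\mathbf P$, so these maxima are the same for every $r$.

Suppose $\delta\ge2$. In Lemma 4, $\mathbf P$ annihilates the subspace $\mathbf L_r\mathcal N$ of $\mathcal E$, so $\dim\mathbf P\mathcal E\le n+1-\delta<n$. The lemma then forces $\dim\mathcal N_{r-1}-\dim\mathcal N_r\ge K-R$. Summing over $r$ gives

$$2\le\delta\le\dim\mathcal N\le\omega-R(K-R)\le1,$$

a contradiction. Hence each $\mathbf L_r\mathcal N$ is the line spanned by $\mathbf z_r$.

Every solution therefore satisfies $\mathbf Y(\mathbf x)=\mathbf Z\boldsymbol\Lambda$, with $\boldsymbol\Lambda$ diagonal and linear in $\mathbf x$. Since $\boldsymbol\Lambda=\mathbf I$ at $\mathbf x=\boldsymbol\alpha$, it is invertible outside at most $R$ hyperplanes of $\mathcal N$. Then $\mathbf Y(\mathbf x)^+\mathbf T=\boldsymbol\Lambda^{-1}\mathbf H^{\mathsf T}$, and the stated products are the terms $\mathbf z_r\mathbf h_r^{\mathsf T}$.

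The fibres of the columns of $\mathbf Y(\mathbf x)$ give the lines $\mathbb R\,\mathbf a_\mu(r)$. For each $\mu\le m$, the conditions

$$\mathbf L_{\mu r}\boldsymbol\beta\in\mathbb R\,\mathbf a_\mu(r),\qquad 1\le r\le R,$$

are linear in $\boldsymbol\beta$ and are satisfied by $\boldsymbol\alpha_\mu$. So almost every solution gives a structured matrix equal to $\mathbf A^{(\mu)}$ up to nonzero column scalings. Absorb the inverse scalings in $\mathbf H$, and factor its $R$ columns as in Proposition 2. □

## 6 Examples

The first two examples check directly that $\mathcal N$ is a line for two fixed structures used in [1]. Both rely on familiar shift arguments. The last two explain the form of Propositions 3 and 5. Vectors are identified with polynomials in $\xi$ through their coefficients.

### 6.1 One banded Toeplitz factor

Here $\omega=K-R+1$, and column $r$ of $\mathbf Y(\mathbf x)$ is $\xi^{r-1}x(\xi)$. Suppose $\alpha(\xi)$ has degree exactly $K-R$. The first column of (2) implies that $\alpha(\xi)$ divides $x(\xi)$. Since $\deg x\le K-R$, the two polynomials are proportional.

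### 6.2 One Hankel factor

Here $Z_{ir}=\alpha_{i+r-1}$ and $\omega=K+R-1$. For $R\ge2$, inequality (1) is equivalent to $K\ge R+2$. The $(K-1)\times(R+1)$ Hankel matrix $\mathbf G$ built on $\boldsymbol\alpha$ then generically has full column rank, as the choice $\boldsymbol\alpha=\mathbf e_{R+1}$ shows. This also gives $\mathbf Z$ rank $R$.

A solution of (2) is a Hankel matrix of the form $\mathbf Z[\mathbf n_1\cdots\mathbf n_R]$. The Hankel property reads

$$\mathbf G\begin{bmatrix}0\\ \mathbf n_r\end{bmatrix}=\mathbf G\begin{bmatrix}\mathbf n_{r+1}\\ 0\end{bmatrix},\qquad 1\le r<R.$$

Thus $n_{r+1}(\xi)=\xi\,n_r(\xi)$. Since $\deg n_R<R$, the polynomial $n_1$ is constant, and the solution is a multiple of $\mathbf Z$. The case $K=4$, $R=2$, $\omega=5$ shows that $\omega\le K^2/4$ is not necessary.

### 6.3 A fixed structure for which the bounds do not suffice

Take a $4\times2\times2$ tensor with $R=2$ and $m=1$. Let the structure require the last two rows of $\mathbf A^{(1)}$ to vanish. Then $K=\omega=4$, so both inequalities of [1] hold. Yet every $\mathbf x$ solves (2) as soon as $\mathbf Z$ has rank 2.

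The difficulty lies in the problem itself. Let $\mathbf T_1,\mathbf T_2$ be the two nonzero slices. The ratios $A^{(1)}_{2r}/A^{(1)}_{1r}$ are the eigenvalues of $\mathbf T_2\mathbf T_1^{-1}$, and every pair of slices for which this matrix has distinct real eigenvalues occurs. These eigenvalues are not rational functions of the entries on any open set, because the discriminant $(a-d)^2+4bc$ of a $2\times2$ matrix is not a square. Solving linear systems and factoring rank-1 arrays need only rational operations, and no finite sequence of rational operations computes this decomposition generically.

### 6.4 Two factors for which the system is always underdetermined

Take $m=R=2$, $K_1=K_2=4$ and $\omega_1=\omega_2=5$. Both inequalities hold, since $25\le64$ and $24\le28$. Whatever the structures, there are nonzero vectors $\mathbf u\in\ker\mathbf L_{11}$ and $\mathbf v\in\ker\mathbf L_{22}$, and then $\mathbf Y(\mathbf u\otimes\mathbf v)=\mathbf 0$.

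Hence $\boldsymbol\alpha+s\,\mathbf u\otimes\mathbf v$ solves the system of [1] for every $s$, with the same matrix $\mathbf N$. The array whose rank-1 approximation should give $\boldsymbol\alpha_1$ and $\boldsymbol\alpha_2$ is not determined. Proposition 5 still recovers the decomposition for generic parameters and $\mathbf H$ of rank 2.

### 6.5 Concluding remarks

Under (F), the reduction of [1] rests on one observation: the product of the coefficient vectors solves (2). Inequality (1) is necessary for that solution to be unique up to scale. For generic structures and coefficients, it is also sufficient to recover all the rank-1 terms. For a prescribed structure, one choice of coefficients with $\mathbf Z$ of rank $R$ and $\dim\mathcal N=1$ gives the same two properties for generic coefficients, by the maximal-rank argument of Proposition 3.
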